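# Minimax Estimation of Cumulative Incidence under Dynamic Treatment Regimes That No Patient Follows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard estimators of cumulative incidence under a dynamic treatment regime censor each patient at the first departure from the regime. Over $K$ treatment decisions they can require a sample exponential in $K$. We show that this cost is avoidable when treatment acts through the hazards of a bounded number of events, with bounded hazard ratio. Unmeasured frailty may be arbitrary, and the disease process needs no Markov property, mixing, smoothness or parametric form. Under a two-sided positivity condition, a signed weighting estimator attains error $\delta$ from $K^{O(\log(1/\delta))}$ patients, and it has a doubly robust version. When known propensities depend on the covariate history alone, we find the exact exponent: the minimax sample size is $K^{(1+o(1))\log(1/\delta)/\log(1/\kappa)}$, with $\kappa$ in closed form. The matching lower bound arises entirely from selection by the competing event. Under ordinary positivity, the same model can require $\exp(cK/\log K)$ patients.

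## 1 Introduction

A dynamic treatment regime (DTR) prescribes each treatment from the patient's history. When death can preclude the outcome of interest, a natural target is the cumulative incidence of that outcome had everyone followed the regime (Robins, 1986; Young et al., 2020). Morzywołek et al. (2022) estimate it by inverse probability weighting (IPW). Díaz et al. (2024) and Shah et al. (2026) give estimators based on the efficient influence function.

Shah et al. motivate their estimator by the progressive loss of patients who remain compatible with the regime. Efficiency does not remove this loss, because the efficiency bound itself can grow exponentially with the number of decisions (Kallus and Uehara, 2020). Their application concerns fractures during four years of bisphosphonate therapy, grouped into 16 intervals. With weekly dosing, the same period contains 208 decisions. If doses are taken independently with probability 0.9, complete adherence has probability $3\times10^{-10}$. We ask what the patients who deviate can reveal about the regime.

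Known remedies assume an observed Markov state (Liu et al., 2018), a hidden state that forgets its past (Hu and Wager, 2023), or observations that reveal the hidden state (Zhang and Jiang, 2024). Others replace the regime by a perturbation of current practice (Kennedy, 2019; Lai and Wager, 2026). These assumptions on the state fit survival data poorly. Frailty is unmeasured and persistent, and every earlier dose changes which patients are still alive (Hernán, 2010). The observed hazard can therefore depend on the entire treatment history, even if each dose acts for only one interval.

We use a different feature of such data. If the hazard ratio is bounded, then each time a dose has the opportunity to matter, an event occurs with probability bounded away from zero. A patient can have only a few events, so only a few doses matter, although we cannot tell which. This leads to three results.

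1. The whole cumulative incidence curve can be estimated to any fixed accuracy from polynomially many patients (Theorems 2 and 3).
2. The degree of the polynomial is governed by a conformal invariant of a lens-shaped region determined by the hazard ratio. Uniform consistency is possible exactly when $K=n^{o(1)}$ (Theorem 4).
3. These conclusions need a stronger form of positivity. Under the usual form, the sample size can be nearly exponential (Theorem 5).

Several ingredients have precedents. Tang et al. (2020), Farias et al. (2022) and Johari et al. (2025) expand a policy value about the observed policy, with error bounds that require a small perturbation. For independent treatments, the building blocks of our weights are the low-order weights of Cortez-Rodriguez et al. (2023). Continuing a Taylor series through a complex neighborhood follows Barvinok (2016), and complex-analytic minimax arguments appear in population recovery (Polyanskiy et al., 2017). Jajoo (2026) shows that history-dependent assignment causes exponential hardness in a different hidden-state model. We know of no earlier polynomial guarantee, or minimax rate, for cumulative incidence with arbitrary frailty and effects that are not small.

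Section 2 presents the model and the estimators. Section 3 gives the minimax theory, and Section 4 discusses its scope. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Notation and Data Structure

We observe $n$ independent copies of $(H_0,A_1,H_1,\dots,A_K,H_K)$. Here $A_k\in\{0,1\}$ is the dose in interval $k$, and $H_k=(Z_k,Y_k,X_k)$. The nondecreasing indicators $Y_k$ and $Z_k$ record the outcome (fracture) and the competing event (death), and $X_k$ holds arbitrary covariates. Overbars denote histories, $\bar H=\bar H_K$, $A=\bar A_K$, and $[K]=\{1,\dots,K\}$.

Each $H_k$ is a function of a full state $V_k$ in a standard Borel space, which may include any unmeasured frailty process. A *system* $Q$ consists of the law of $V_0$ and kernels $Q_k(\cdot\mid\bar V_{k-1},\bar a_k)$ for $V_k$. We write $Q^a$ for the law of $\bar V_K$ under a fixed dose sequence $a$.

### 2.2 Causal Estimand

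A regime is a sequence of rules $d_k=d_k(\bar H_{k-1})\in\{0,1\}$. The estimand is
$$\psi_t=\Pr(Y_t^d=1),\qquad t\in[K],$$
the cumulative incidence when every dose is set to $d_k$. As in Shah et al. (2026), we put $A_k=d_k$ with probability one after fracture or death.

Loss to follow-up is omitted from the notation. If it is ignorable given the observed history, and the cumulative probability of remaining uncensored is at least $u>0$, our weights can be multiplied by the usual censoring weight. This preserves means and multiplies second moments by at most $1/u$.

### 2.3 Causal Assumptions

**Assumption 1 (Sequential Ignorability).** Given $(\bar V_{k-1},\bar A_{k-1})$, the dose $A_k$ has law $\pi_k(\cdot\mid\bar H_{k-1},\bar A_{k-1})$.

For each fixed $\bar H$, the product $\Pi(a\mid\bar H)=\prod_k\pi_k(a_k\mid\bar H_{k-1},\bar a_{k-1})$ is a probability distribution in $a$. The mechanism has *memory $q$* if $\pi_k$ depends on past doses only through the last $q$. Its dependence on $\bar H_{k-1}$ is unrestricted. For $S\subseteq[K]$, let $a^S$ be $a$ with entry $k$ set to $1-d_k$ for every $k\in S$.

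**Assumption 2 (Two-Sided Positivity).** For some $\varepsilon\in(0,1)$, all $\bar H$ and $k$, and all $a$ with $a_k=d_k$,
$$\Pi(a^{\{k\}}\mid\bar H)\le\frac{1-\varepsilon}{\varepsilon}\,\Pi(a\mid\bar H).$$

In words, under $\Pi$ a dose agrees with the regime with probability at least $\varepsilon$ given all other doses, both earlier and later. In particular, patients who deviate can return. If the propensities of patients at risk are bounded away from 0 and 1, the assumption holds under any fixed memory $q$. It also holds for logistic models whose coefficients $b_{kj}$ on past doses $A_j$ have $\sup_j\sum_k|b_{kj}|$ bounded.

Let $N_k=N_k(\bar V_k)$ be a nonnegative, nondecreasing count of events. Events may include fracture, death, new diagnoses and unobserved changes in health. Every hazard and kernel in the next two assumptions may depend arbitrarily on $\bar V_{k-1}$.

**Assumption 3 (Action through Events).** There are $J\ge1$, $\rho>1$ and $\lambda\in(0,1]$ such that $N_K\le J$ and
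$$Q_k(\cdot\mid\bar a_k)=\{1-h_k(a_k)\}R_k(\cdot)+h_k(a_k)\,T_k(\cdot\mid a_k).$$
The kernel $T_k$ is concentrated on $\{N_k>N_{k-1}\}$, and $h_k(a)\le\min\{\lambda,\rho\,h_k(1-a)\}$ for $a=0,1$.

Thus a dose affects whether an event occurs and what kind it is. An event may change the whole subsequent course, so treatment-confounder feedback is allowed. Only the all-cause hazard ratio is bounded, and $\lambda=1$ leaves the size of the hazards unrestricted. Apart from its censoring, the simulation design of Shah et al. satisfies Assumptions 1–3 with $J=1$, $\rho=e^2$ and $q=1$.

Our polynomial bound also allows carry-over and recurrent events. The formulation uses a random set of relevant doses, in the spirit of Kalikow (1990).

**Assumption 3′ (Carry-Over).** There are $J,L\ge1$ and $\rho>1$ such that $E[2^{N_K}]\le2^J$ under every nonanticipating, possibly randomized, choice of doses, and
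$$Q_k(\cdot\mid\bar a_k)=(1-h_k)R_k(\cdot)+h_k\sum_{I\subseteq[k]}p_k(I)\,T_{k,I}(\cdot\mid a_I).$$
Here $h_k$, $R_k$ and the distribution $p_k$ do not depend on the doses. Whenever $h_k>0$,
$$\sum_Ip_k(I)e^{|I|/L}\le e,\qquad \sum_Ip_k(I)\,T_{k,I}(N_k>N_{k-1}\mid a_I)\ge\frac1\rho\quad\text{for all }\bar a_k.$$

Assumption 3 implies Assumption 3′ with $L=1$: take $h_k=\max_ah_k(a)$ and $I=\{k\}$. Dependence on the last $L$ doses is covered in the same way.

Weighted cumulative exposure models (Sylvestre and Abrahamowicz, 2009) are also covered. Suppose each cause-specific hazard is proportional to $\exp(\sum_j\beta_{kj}a_j)$, with patient-specific coefficients satisfying $\sum_j|\beta_{kj}|\le\beta$, and that the maximal hazards sum to at most one. Select a cause with probability equal to its maximal hazard. Put each $j$ in $I$ independently with probability $1-e^{-|\beta_{kj}|}$, and let the event occur if every dose in $I$ takes its hazard-raising value. This gives $\rho=e^\beta$ and $L=1+\beta$, however long the drug remains active.

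### 2.4 Identification and Estimation

#### 2.4.1 Weighting Identification

The mechanism $\pi$ is treated as known, except in Section 2.4.3. Define
$$w_S=(-1)^{|\{k\in S:\,A_k\ne d_k\}|}\,\frac{\Pi(A^S\mid\bar H)}{\Pi(A\mid\bar H)},\qquad W_j=\sum_{|S|=j}w_S. \tag{1}$$

These weights describe an *override experiment*. Fix $B\subseteq[K]$. The prescriber draws intended doses $A'_k\sim\pi_k(\cdot\mid\bar H_{k-1},\bar A'_{k-1})$. The patient receives $A_k=d_k$ if $k\in B$, and $A_k=A_k'$ otherwise. The prescriber is not told of the overrides. Let $E_B$ denote expectation in this experiment.

**Theorem 1.** *Under Assumptions 1 and 2, every bounded function $g(\bar H,A)$ satisfies*
$$E[w_S\,g]=\sum_{B\subseteq S}(-1)^{|S\setminus B|}E_B[g]. \tag{2}$$
*Consequently, for $z\in\mathbb C$,*
$$\phi_t(z):=\sum_{j=0}^Kz^jE[W_jY_t]=\sum_{B\subseteq[K]}z^{|B|}(1-z)^{K-|B|}E_B[Y_t], \tag{3}$$
*and $\phi_t(1)=\psi_t$.*

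For $z\in[0,1]$, $\phi_t(z)$ is the cumulative incidence when each dose is overridden with probability $z$. The full sum $\sum_jW_j$ is the ordinary IPW weight. We will use only its first few terms, with new coefficients.

#### 2.4.2 Signed Weighting Estimator and its Finite-Sample Properties

The key fact is that $\phi_t$ is bounded on a complex neighborhood of $[0,1]$, uniformly in $K$ and in the frailty process. Let $D\subset\mathbb C$ be a bounded convex domain that contains $[0,1]$ and is symmetric about the real axis. Let $\Phi$ map the unit disc conformally onto $D$, with $\Phi(0)=0$ and $\Phi'(0)>0$, and put $x=\Phi^{-1}(1)\in(0,1)$. Writing $[\zeta^i]$ for a Taylor coefficient and $\mathbb P_n$ for the sample mean, define
$$\hat\psi_t=\mathbb P_n[WY_t],\qquad W=\sum_{j=0}^mc_jW_j,\qquad c_j=\sum_{i=j}^mx^i\,[\zeta^i]\Phi(\zeta)^j, \tag{4}$$
where $W_j=0$ for $j>K$. No patient is artificially censored, and one weight serves every $t$.

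**Theorem 2.** *Suppose Assumptions 1, 2 and 3′ hold, and take*
$$D=\Big\{z:\ |z|+|1-z|<\big(1+\tfrac1{2\rho}\big)^{1/(2L)}\Big\}. \tag{5}$$
*There are $c,C>0$, depending only on $(\rho,L,\varepsilon)$, such that for all $m,n,K\ge1$,*
$$E\max_{t\le K}|\hat\psi_t-\psi_t|\le C\,2^Je^{-cm}+n^{-1/2}\{C(1+K/m)\}^m .$$

Choosing $m$ proportional to $J+\log(1/\delta)$ gives the following.

**Corollary 1.** *For $K\ge2$ and $\delta\in(0,1)$, the error is at most $\delta$ once $n\ge K^{C'\{J+\log(1/\delta)\}}$, where $C'$ depends only on $(\rho,L,\varepsilon)$.*

No estimator that uses only artificially censored data has such a guarantee. Let doses agree with $d$ independently with probability $\varepsilon$. Compare two systems in which nothing happens before interval $K$, and the fracture probability is then $0$ or $\lambda$. Their censored samples differ with probability at most $n\varepsilon^K$, so the worst-case error is at least $\lambda(1-n\varepsilon^K)/2$.

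#### 2.4.3 Doubly Robust Estimation

Suppose a mechanism $\hat\pi$ and a working system $\hat Q$ are fitted on an independent sample, on which we condition. Let $\hat W$ be the weight (4) computed from $\hat\pi$, set to zero where $\hat\Pi=0$. Backward integration under $(\hat\pi,\hat Q)$ defines
$$G_k=\hat E[\hat WY_t\mid\bar H_k,\bar A_k],\qquad G_k^-=\hat E[\hat WY_t\mid\bar H_{k-1},\bar A_k],\qquad G_0^-=\hat E[\hat WY_t].$$
Set
$$\tilde\psi_t=\psi_t(\hat Q)+\mathbb P_n\sum_{k=0}^K(G_k-G_k^-).$$
With the IPW weight in place of $\hat W$, this is the usual augmented estimator (Bang and Robins, 2005; Shah et al., 2026). Let $f_a$ and $\hat f_a$ be the densities of $\bar H$ under $Q^a$ and $\hat Q^a$ with respect to a common measure, and put
$$\Delta=\sum_a\int|\hat\Pi(a\mid\cdot)-\Pi(a\mid\cdot)|\;|\hat f_a-f_a| .$$

**Theorem 3.** *Suppose Assumption 1 holds, $\hat\pi$ satisfies Assumption 2, and both $Q$ and $\hat Q$ satisfy Assumption 3′. With $D$ as in (5), there are $c,C>0$, depending only on $(\rho,L,\varepsilon)$, such that*
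$$E|\tilde\psi_t-\psi_t|\le C\,2^Je^{-cm}+K\{C(1+K/m)\}^m\,(n^{-1/2}+\Delta).$$

The remainder $\Delta$ is an integrated product of the two errors, and it vanishes if either fit is correct. At fixed accuracy it need only be polynomially small in $K$.

## 3 Minimax Theory

### 3.1 The Exact Exponent

Fix $(J,\rho,\lambda,\varepsilon,q)$. Let $\mathfrak R(n,K)$ be the minimax value of $E|\hat\psi-\psi_K|$ over all systems, regimes and memory-$q$ mechanisms satisfying Assumptions 1–3. The estimator may use $\pi$ and $d$. Let $n^*(\delta,K)$ be the least $n$ with $\mathfrak R(n,K)\le\delta$.

Put $r=\rho/(\rho-1)$. The relevant region is the lens
$$\Omega_r=\big\{p\in\mathbb C:\ |1-\lambda+\lambda p/r|<1,\ \ |1-\lambda+\lambda(1-p)/r|<1\big\}.$$
Its closure consists of the complex "dose probabilities" at which every admissible one-interval survival probability has modulus at most one. Define
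$$v=\sqrt{(r-\tfrac12)(\tfrac{2r}\lambda-r+\tfrac12)},\qquad \tau(p)=\tan\left[\frac\pi4\cdot\frac{\arctan\{(p-\frac12)/v\}}{\arctan\{(r-\frac12)/v\}}\right],\qquad \kappa_\varepsilon=\frac{\tau(1)-\tau(\varepsilon)}{1-\tau(1)\tau(\varepsilon)}. \tag{6}$$
Then $0<\kappa_\varepsilon\le\kappa_0<1$.

**Theorem 4.** *Let $\kappa=\kappa_\varepsilon$ if $q=0$, and $\kappa=\kappa_0$ if $q\ge1$. For every $\eta\in(0,\kappa_\varepsilon)$ there is a constant $C$ such that, for all integers $m,n,K\ge1$:*

*(a) if $n\ge(CK)^m$, then $\mathfrak R(n,K)\le C(\kappa+\eta)^m$, and an estimator of the form (4) attains this bound uniformly in $t$;*

*(b) if $n\le\{K/(Cm)\}^m$, then $\mathfrak R(n,K)\ge C^{-1}(\kappa_\varepsilon-\eta)^m$.*

**Corollary 2.** *For every $q$, $\mathfrak R(n,K_n)\to0$ if and only if $\log K_n=o(\log n)$. For $q=0$, the upper and lower limits of $\log n^*(\delta,K)/\log K$ as $K\to\infty$ are both*
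$$\{1+o(1)\}\,\frac{\log(1/\delta)}{\log(1/\kappa_\varepsilon)}\qquad\text{as }\delta\to0 .$$
*For $q=0$ and $\log\log n\ll\log K\ll\log n$,*
$$\mathfrak R(n,K)=\kappa_\varepsilon^{\{1+o(1)\}\log n/\log K}.$$

Asymptotically, each further factor of $K$ in the sample size multiplies the best attainable error by $\kappa_\varepsilon$. The number of events $J$ does not affect this factor. For $\rho=2$ and $\lambda=1$, we have $\kappa_{0.9}\approx0.07$, $\kappa_{0.5}\approx0.31$ and $\kappa_0\approx0.57$. Since $\kappa_\varepsilon\to\kappa_0$ as $\varepsilon\to0$, $\kappa_0$ is the smallest factor valid for all finite-memory mechanisms.

In the systems that prove part (b), there are no covariates, and treatment has no effect on any patient's fracture hazard. It only changes who survives. Selection by the competing event therefore accounts for the whole exponent.

### 3.2 The Role of Positivity

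It is natural to ask whether Assumption 2 can be replaced by bounds on the individual propensities.

**Theorem 5.** *Fix $\varepsilon_0\in(0,\frac12)$, $\rho>1$ and $\lambda\in(0,1]$. There is $c>0$ with the following property. For every sufficiently large $K$, there are a static regime and a known mechanism, with all propensities of patients at risk in $[\varepsilon_0,1-\varepsilon_0]$, such that*
$$\inf_{\hat\psi}\sup_QE|\hat\psi-\psi_K|\ge c\qquad\text{whenever }n\le\exp(cK/\log K).$$
*The supremum is over systems satisfying Assumption 3 with $J=1$.*

IPW attains fixed accuracy with $O(\varepsilon_0^{-K})$ patients. Under ordinary positivity, it is therefore optimal up to a factor of order $\log K$ in the exponent.

## 4 Discussion

The disappearance of compatible patients need not prevent the evaluation of a long regime. When treatment acts through events, patients who deviate and return carry enough information to make the cost polynomial, whatever their frailty. The bound on the hazard ratio is needed for this, as shown after Lemma 5.

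Our results concern growth in $K$. The constants are not optimized, we report no simulations, and we do not claim an improvement for the 16 intervals analyzed by Shah et al. Assumption 2 excludes settings where discontinuation is always permanent. Assumption 3′ does not cover an arbitrary effect of every dose on a continuous biomarker.

Two gaps remain. For fixed $\varepsilon$ and $q\ge1$, we locate the optimal factor only between $\kappa_\varepsilon$ and $\kappa_0$. We also do not know whether the logarithm in Theorem 5 can be removed.

## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.

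Díaz, I., Hoffman, K. L. and Hejazi, N. S. (2024). Causal survival analysis under competing risks using longitudinal modified treatment policies. *Lifetime Data Analysis* 30.

Farias, V. F., Li, A. A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. arXiv:2206.02371.

Hernán, M. A. (2010). The hazards of hazard ratios. *Epidemiology* 21.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Johari, R., Peng, T. and Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.

Kalikow, S. (1990). Random Markov processes and uniform martingales. *Israel Journal of Mathematics* 71.

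Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research* 21.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114.

Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.

Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. arXiv:1810.12429.

Morzywołek, P., et al. (2022). On estimation and cross-validation of dynamic treatment regimes with competing risks. *Statistics in Medicine* 41.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.

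Shah, N., Carbone, L. D., Fink, H. A., Schousboe, J. T. and Huling, J. D. (2026). Nonparametric efficient estimation of dynamic treatment regimes with competing risks. arXiv:2608.28797.

Sylvestre, M.-P. and Abrahamowicz, M. (2009). Flexible modeling of the cumulative effects of time-dependent exposures on the hazard. *Statistics in Medicine* 28.

Tang, Y., Valko, M. and Munos, R. (2020). Taylor expansion policy optimization. *International Conference on Machine Learning*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Young, J. G., Stensrud, M. J., Tchetgen Tchetgen, E. J. and Hernán, M. A. (2020). A causal framework for classical statistical estimands in failure-time settings with competing events. *Statistics in Medicine* 39.

Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703.

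---

# SUPPLEMENTARY MATERIAL

## S.1 Conventions and Preliminary Facts

We write $\|\cdot\|_2$ for the $L^2$ norm under the observed law. For $s>1$, the lens $\Omega_s$ and the number $\kappa_\varepsilon^{(s)}$ are defined with $s$ in place of $r$. Each $\Omega_s$ is convex, contains $[0,1]$, and contains the closure of $\Omega_{s'}$ for $1<s'<s$. Its points satisfy $|p|,|1-p|\le2s/\lambda$.

**(P1) Extrapolation.** If $\phi(z)=\sum_jb_jz^j$ is a polynomial with $|\phi|\le M$ on $D$, then
$$\Big|\phi(1)-\sum_{j\le m}c_jb_j\Big|\le\frac{Mx^{m+1}}{1-x},\qquad |c_j|\le\frac{\sup_D|z|^j}{1-x}.$$

*Proof.* Since $\Phi(0)=0$, the sum $\sum_{j\le m}c_jb_j$ is the degree-$m$ Taylor polynomial of $\phi\circ\Phi$, evaluated at $x$. Cauchy's estimate bounds the Taylor coefficients of $\phi\circ\Phi$ by $M$, and those of $\Phi^j$ by $\sup_D|z|^j$. ∎

**(P2) Uniformity in time.** $E\max_t|\mathbb P_n[WY_t]-E[WY_t]|\le4\|W\|_2/\sqrt n$.

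*Proof.* Symmetrize with random signs, at the cost of a factor 2. Given the data, the symmetrized sums are partial sums over patients ordered by fracture time. Doob's $L^2$ inequality gives the other factor 2. ∎

**(P3) The lens.** A conformal map of $\Omega_r$ onto the unit disc sends $\varepsilon$ to $0$ and $1$ to $\kappa_\varepsilon$. The same holds for $\Omega_s$ and $\kappa_\varepsilon^{(s)}$, which is continuous in $s$.

*Proof.* The boundary arcs of $\Omega_r$ meet at $\frac12\pm iv$ and cross the real axis at $r$ and $1-r$. The map $\arctan\{(p-\frac12)/v\}$ sends circular arcs joining these two vertices to vertical lines. The tangent maps the strip $|\operatorname{Re}w|<\pi/4$ onto the disc. Hence $\tau$ maps $\Omega_r$ onto the disc. Compose it with $\zeta\mapsto\{\zeta-\tau(\varepsilon)\}/\{1-\tau(\varepsilon)\zeta\}$. Continuity is clear from (6). ∎

**(P4) Two-point bound.** If the parameter values under two laws $P_+$ and $P_-$ differ by $\gamma$, every estimator from $n$ observations has mean absolute error at least $(\gamma/4)\exp\{-n\chi^2(P_+,P_-)\}$ under one of them. This follows from $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6) and $\mathrm{KL}\le\chi^2$.

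We also use two classical results. By Runge's theorem, a function analytic near a compact convex set is a uniform limit of polynomials on that set. By Gelfand's formula, an element $P$ of a commutative unital complex Banach algebra satisfies $\lim_\ell\|P^\ell\|^{1/\ell}=\max_\chi|\chi(P)|$. The maximum is over characters $\chi$, which have norm one.

## S.2 The Weights

**Proof of Theorem 1.** By Assumption 1, $(\bar V_K,A)$ has law $\Pi(a\mid\bar H)\,Q^a(d\bar V_K)$. Summing over the intended doses shows that its law in the override experiment is $\Pi_B(a\mid\bar H)\,Q^a(d\bar V_K)$, where
$$\Pi_B(a\mid\bar H)=\mathbf 1\{a_k=d_k\text{ for all }k\in B\}\sum_{T\subseteq B}\Pi(a^T\mid\bar H).$$
Let $S_0=\{k\in S:a_k=d_k\}$, so that $a^{S_0}=a^S$. Möbius inversion over the subsets of $S_0$ gives
$$\sum_{B\subseteq S}(-1)^{|S\setminus B|}\Pi_B(a\mid\bar H)=(-1)^{|S\setminus S_0|}\,\Pi(a^S\mid\bar H).$$
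Iterating Assumption 2 gives
$$\Pi(a^S\mid\bar H)\le\varepsilon^{-|S|}\,\Pi(a\mid\bar H). \tag{7}$$
In particular, the left side of (7) vanishes whenever the right side does. Integrating $g$ proves (2). Now take $g=Y_t$, multiply by $z^{|S|}$ and sum over $S$ to obtain (3). At $z=1$ only $B=[K]$ remains. ∎

**Lemma 1.** *Under Assumptions 1 and 2, $|W_j|\le\binom Kj\varepsilon^{-j}$. If the mechanism has memory $q$, then $\|W_j\|_2\le\Theta^j$ for every system, where $\Theta=2(q+1)\sqrt{(2q+1)K}/\varepsilon$.*

*Proof.* The first claim follows from (7). For the second, let $W_j^{(\ell)}$ be the sum of $w_S$ over $S\subseteq[\ell]$ with $|S|=j$, where $[\ell]=\emptyset$ for $\ell\le0$. Put $\sigma_j=\max_\ell\|W_j^{(\ell)}\|_2$, so $\sigma_0=1$. Fix $j\ge1$, and let $M_k$ be the sum of $w_S$ over sets with $|S|=j$ and $\max S=k$.

If $g$ depends only on $(\bar H_{k-1},\bar A_{k-1})$, then $E_B[g]$ does not depend on whether $k\in B$. The terms of (2) then cancel in pairs, so $E[M_k\mid\bar H_{k-1},\bar A_{k-1}]=0$. In the ratio (1), all factors with index beyond $\max S+q$ cancel, so $M_k$ is determined by time $k+q$. Thus $M_k$ and $M_{k'}$ are orthogonal when $|k-k'|>q$, and
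$$\sigma_j\le\sqrt{(2q+1)K}\,\max_k\|M_k\|_2 .$$

If $\max S+q<\min S'$, then $w_{S\cup S'}=w_Sw_{S'}$, because no factor $\pi_i$ involves both sets. Split off the last maximal run $S'$ of each set, where a run has successive gaps at most $q$. This gives
$$M_k=\sum_{S'}w_{S'}\,W_{j-|S'|}^{(\min S'-q-1)} .$$
At most $q^{i-1}$ runs have size $i$ and maximum $k$, with $0^0=1$. Hence
$$\sigma_j\le\sqrt{(2q+1)K}\sum_{i=1}^jq^{i-1}\varepsilon^{-i}\sigma_{j-i}\le\sum_{i=1}^j(\Theta/2)^i\sigma_{j-i},$$
and induction gives $\sigma_j\le\Theta^j$. ∎

## S.3 Upper Bounds

**Lemma 2.** *Under Assumptions 1, 2 and 3′, $|\phi_t|\le2^{J/2}$ on the domain (5).*

*Proof.* Enlarge the override experiment to record the set $I_k$ drawn at step $k$, with $I_k=\emptyset$ when $R_k$ is used. Put $\mathcal I=\bigcup_kI_k$. On the event $\{\mathcal I=I\}$, no kernel uses a received dose outside $I$, and the prescriber uses only intended doses. The law restricted to this event therefore depends on $B$ only through $B\cap I$. Summing out the other coordinates in (3),
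$$\phi_t(z)=\sum_I\sum_{B\subseteq I}z^{|B|}(1-z)^{|I\setminus B|}E_B[Y_t\mathbf 1\{\mathcal I=I\}].$$
Put $s=|z|+|1-z|\ge1$. Let $E^*$ refer to the experiment with independent overrides of probability $|z|/s$. Taking moduli gives
$$|\phi_t(z)|\le E^*s^{|\mathcal I|}\le E^*s^{\sum_k|I_k|}.$$

Let $\theta=\log\{1+1/(2\rho)\}\in(0,1)$. On (5) we have $s^2\le e^{\theta/L}$, so Jensen's inequality gives $\sum_Ip_k(I)s^{2|I|}\le e^\theta$. Condition on the past, on the current dose, and on $R_k$ not being used. An event then occurs with probability at least $1/\rho$, so
$$E^*\big[s^{2|I_k|}2^{-(N_k-N_{k-1})}\mid\cdot\,\big]\le e^\theta-\frac1{2\rho}=1 .$$
When $R_k$ is used, the same quantity is at most one. Hence $s^{2\sum_{j\le k}|I_j|}2^{-N_k}$ is a supermartingale that starts at or below one. By the Cauchy–Schwarz inequality,
$$E^*s^{\sum_k|I_k|}\le(E^*2^{N_K})^{1/2}\le2^{J/2}. \qquad∎$$

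**Proof of Theorem 2.** By Theorem 1, Lemma 2 and (P1), the bias is at most $2^{J/2}x^{m+1}/(1-x)$ for every $t$, where $x$ depends only on $(\rho,L)$. Next,
$$\sum_{j\le m}\binom Kj\le\binom{K+m}m\le\{e(1+K/m)\}^m .$$
Lemma 1 and (P1) therefore give $4|W|\le\{C(1+K/m)\}^m$. Apply (P2). ∎

**Proof of Theorem 3.** Write $M=\sum_{k=0}^K(G_k-G_k^-)$. By Assumption 1, the conditional law of $H_k$ given $(\bar H_{k-1},\bar A_k)$ does not depend on the mechanism. Hence $E_{\pi,\hat Q}M=E_{\hat\pi,\hat Q}M=0$. Next,
$$\hat WY_t-G_0^--M=\sum_{k=1}^K(G_k^--G_{k-1}),$$
and the right side has mean zero under $(\hat\pi,Q)$. It follows that
$$E_{\hat\pi,Q}M=E_{\hat\pi,Q}[\hat WY_t]-E_{\hat\pi,\hat Q}[\hat WY_t].$$
This differs from $\psi_t(Q)-\psi_t(\hat Q)$ by at most twice the bias bound in the preceding proof. Finally, the two zero means give
$$E_{\pi,Q}M-E_{\hat\pi,Q}M=\sum_a\int M\,(\Pi-\hat\Pi)(f_a-\hat f_a),$$
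whose modulus is at most $\Delta\sup|M|$. The sampling error is at most $n^{-1/2}\sup|M|$, and $\sup|M|\le2(K+1)\sup|\hat W|$. ∎

The exact exponent requires a larger domain than (5).

**Lemma 3.** *Suppose Assumptions 1–3 hold. Let $1<s<r$ and $M=4rs/\{\lambda(r-s)\}$. Then $|\phi_t(z)|\le M^J$ for $z\in\Omega_s$. If $q=0$, the bound holds whenever $\varepsilon+(1-\varepsilon)z\in\Omega_s$.*

*Proof.* Whether $k\in B$ affects only the $k$th kernel. By (3), $\phi_t(z)$ is thus the integral of $Y_t$ against the composition of the $\pi_k$ with the complex kernels $(1-z)Q_k(\cdot\mid A'_k)+zQ_k(\cdot\mid d_k)$. Each of these has the form
$$Q_k^p=p\,Q_k(\cdot\mid d_k)+(1-p)\,Q_k(\cdot\mid1-d_k),$$
with $p=1$ or $p=z$. If $q=0$, we can also sum out $A_k'$, which gives $p=\pi_k(d_k)+\{1-\pi_k(d_k)\}z$. Since $\pi_k(d_k)\ge\varepsilon$, this point lies on the segment from $\varepsilon+(1-\varepsilon)z$ to $1$. In either case of the lemma, $p\in\Omega_s$.

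Let $h\ge h'$ be the two hazards. If $h=0$, then $Q_k^p=R_k$. Otherwise put $\theta=s(h-h')/h$, which lies in $[0,s/r]$ because $h'\ge h/\rho$. For some $p'\in\{p,1-p\}$, the coefficient of $R_k$ in $Q_k^p$ is
$$1-h+(h-h')p'=\Big(1-\frac h\lambda\Big)+\frac h\lambda\Big\{(1-\theta)(1-\lambda)+\theta\Big(1-\lambda+\frac{\lambda p'}s\Big)\Big\}.$$
Its modulus is at most $1-(1-\theta)h\le1-(1-s/r)h$. The rest of $Q_k^p$ has total variation at most $4sh/\lambda$, and it increases $N$. Therefore
$$\int M^{-N_k}\,d|Q_k^p|\le M^{-N_{k-1}}\Big\{1-\Big(1-\frac sr\Big)h+\frac{4sh}{\lambda M}\Big\}=M^{-N_{k-1}}.$$
Iterate over $k$ and use $Y_t\le M^{J-N_K}$. ∎

**Proof of Theorem 4(a).** Take $D=\{z:\varepsilon+(1-\varepsilon)z\in\Omega_s\}$ if $q=0$, and $D=\Omega_s$ otherwise. By (P3), $x$ equals $\kappa_\varepsilon^{(s)}$ or $\kappa_0^{(s)}$, respectively. Fix $s<r$ with $x\le\kappa+\eta$. By Lemma 3 and (P1), the bias is at most $M^Jx^{m+1}/(1-x)$.

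By Lemma 1, (P1) and (P2), the sampling error is at most $(C_1\sqrt K)^m/\sqrt n$ for a constant $C_1$. When $n\ge(CK)^m$, this is at most $(C_1/\sqrt C)^m$, which is below $\kappa^m$ for large $C$. ∎

## S.4 Lower Bounds

Define $e_1(p)=1-\lambda+\lambda p/r$ and $e_0(p)=e_1(1-p)$. As functions of a dose $a\in\{0,1\}$, these are survival probabilities whose two hazards are $\lambda$ and $\lambda/\rho$. A *survival product* is a function $\prod_{k\in T}e_{i_k}(a_k)$ with $T\subseteq[K-1]$ and $i_k\in\{0,1\}$. Call $f$ *realizable* if $f=\sum_\omega\alpha_\omega s_\omega$ for survival products $s_\omega$ and real coefficients with $\sum_\omega|\alpha_\omega|\le1$.

**Lemma 4.** *For $\eta\in(0,\kappa_\varepsilon)$ there are an integer $\ell\ge1$ and a polynomial $U=\sum_{i,j}\alpha_{ij}e_1^ie_0^j$, with real coefficients and $\sum|\alpha_{ij}|\le1$, such that $U$ vanishes to order at least $\ell$ at $\varepsilon$ and $U(1)\ge(\kappa_\varepsilon-\eta)^\ell$.*

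*Proof.* Choose $s>r$ with $\kappa_\varepsilon^{(s)}>\kappa_\varepsilon-\eta$. The map of (P3) for $\Omega_s$ is analytic near $\overline\Omega_r$, is real on the real axis, and has maximum modulus below one on $\overline\Omega_r$. Approximate it by Runge's theorem, take real parts of the coefficients, and subtract the value at $\varepsilon$. This gives a real polynomial $P$ with
$$P(\varepsilon)=0,\qquad P(1)>\kappa_\varepsilon-\eta,\qquad\max_{\overline\Omega_r}|P|<1 .$$

For a complex polynomial, let $\|\cdot\|$ be the infimum of $\sum|\alpha_{ij}|$ over its finite representations $\sum\alpha_{ij}e_1^ie_0^j$. This is submultiplicative, and it is a norm because it dominates the maximum modulus on $\overline\Omega_r$. A character of the completed algebra acts on polynomials as evaluation at some point $p$. Since $\|e_0\|,\|e_1\|\le1$, that point satisfies $|e_0(p)|,|e_1(p)|\le1$, so $p\in\overline\Omega_r$.

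Gelfand's formula now gives $\|P^\ell\|<1$ for some $\ell$. Take $U=P^\ell$, and take real parts of the coefficients in a representation with $\sum|\alpha_{ij}|\le1$. ∎

**Lemma 5.** *Let $f$ be realizable and let $d\in\{0,1\}^K$ be a static regime. Suppose patients at risk are dosed according to a fixed law $\Pi_0$ on $\{0,1\}^K$. There are two systems satisfying Assumption 3 with $J=1$ such that every estimator of $\psi_K$ has mean absolute error at least*
$$\frac{\lambda|f(d)|}8\exp\{-2nE_{\Pi_0}f^2\}$$
*under one of them.*

*Proof.* There are no covariates. A patient has hidden type $\omega$ with probability $|\alpha_\omega|/2$, and is otherwise inert. Before interval $K$ the only possible event is death. Inert patients do not die, and type $\omega$ has the one-interval survival probabilities that make up $s_\omega$.

In interval $K$, an inert patient fractures with probability $\lambda/2$. In system $Q_\pm$, a survivor of type $\omega$ fractures with probability $\lambda\mathbf 1\{\pm\alpha_\omega>0\}$. Both systems satisfy Assumption 3, with $N_k$ indicating death or fracture.

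We may draw the whole dose sequence in advance and reveal it, since this only helps the estimator. Given the sequence $a$, the law of the death time is the same in both systems. The two remaining outcomes are fracture and event-free survival. Each has probability at least $\lambda/4$, and its probabilities under the two systems differ by $\lambda|f(a)|/2$. Hence $\chi^2\le2E_{\Pi_0}f^2$. The two values of $\psi_K$ differ by $\lambda|f(d)|/2$. Apply (P4). ∎

Without a bound on the hazard ratio we could take $r=1$ and $f=\prod_{k<K}e_1(a_k)$. Then $f(1,\dots,1)=1$, while $Ef^2$ is exponentially small under independent Bernoulli($\varepsilon$) doses. Exponentially many patients would then be needed.

**Proof of Theorem 4(b).** Let the doses be independent Bernoulli($\varepsilon$), and let $d=(1,\dots,1)$. Take $U$ and $\ell$ from Lemma 4, and let $\nu$ be the largest value of $i+j$ in the representation of $U$.

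On a block of $b\ge\nu$ intervals, define
$$u(a)=\sum_{i,j}\alpha_{ij}\operatorname{avg}\Big[\prod_{l=1}^ie_1(a_{k_l})\prod_{l=i+1}^{i+j}e_0(a_{k_l})\Big],$$
where the average is over distinct positions $k_1,\dots,k_{i+j}$ in the block. This polynomial is symmetric and multilinear, and $u(p,\dots,p)=U(p)$. Write $U(p)=\sum_{j=\ell}^\nu U_j(p-\varepsilon)^j$. Symmetry then forces
$$u(a)=\sum_{j=\ell}^\nu U_j\binom bj^{-1}\sum_{|S|=j}\prod_{k\in S}(a_k-\varepsilon).$$
The products are orthogonal and bounded by one. Therefore
$$Eu^2\le\sum_{j=\ell}^\nu U_j^2\binom bj^{-1}\le(C_2/b)^\ell,$$
where $C_2$ does not depend on $b$.

Let $m'=\lceil m/\ell\rceil$ and $b=\lfloor(K-1)/m'\rfloor$. Since $n\ge1$, the hypothesis implies $K\ge Cm$. For large $C$, this gives $b\ge K/(2m)\ge\max(\nu,C_2)$. Let $f$ be the product of $m'$ copies of $u$ on disjoint blocks. Then $f$ is realizable, and for $C\ge2C_2$,
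$$f(d)\ge(\kappa_\varepsilon-\eta)^{m+\ell},\qquad Ef^2\le(C_2/b)^{m}\le(2C_2m/K)^m\le1/n .$$
Lemma 5 completes the proof. ∎

**Proof of Corollary 2.** If $\log K_n=o(\log n)$, part (a) eventually applies for every fixed $m$, so the risk tends to zero. If instead $\log K_n\ge\gamma\log n$ along a subsequence, part (b) eventually applies there with a fixed $m>1/\gamma$.

For the second claim, solve each bound for $m$ at error $\delta$. Then let $K\to\infty$, $\delta\to0$ and $\eta\to0$, in that order. For the third, use (a) with $m=\lfloor\log n/\log(CK)\rfloor$ and (b) with $m=\lceil(1+\eta)\log n/\log K\rceil$. The latter choice is admissible because $\log m=o(\log K)$. ∎

## S.5 Ordinary Positivity

By Lemma 5, we need a realizable function that is large at one dose sequence and tiny on almost all prescribed sequences. We build it block by block. The prescriber encodes the current value of the function in the next block of doses, and a low-degree term decodes that value and subtracts it.

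Use the signs $\xi_k=2a_k-1=(r/\lambda)\{e_1(a_k)-e_0(a_k)\}$. For $f=\sum_{S\subseteq[K-1]}\hat f(S)\prod_{k\in S}\xi_k$, put
$$\|f\|_*=\sum_S|\hat f(S)|(2r/\lambda)^{|S|}.$$
Then $\max|f|\le\|f\|_*$, and $f$ is realizable if $\|f\|_*\le1$. Let $\mu=1-2\varepsilon_0$, $C_0=\lceil768/\mu^2\rceil$ and $B_0=C_0\log(1+2r/\lambda)$.

**Lemma 6.** *Let $1\le j\le F$ be integers and let $b=C_0F$. There is $g:\{\pm1\}^b\to[-1,1]$, with $\|g\|_*\le e^{B_0j}$, that has the following property. For each $y\in[-1,1]$, some product law with coordinate means in $\{\pm\mu\}$ satisfies*
$$\Pr\{|y+g(\xi)|>e^{-j}\}\le e^{-F}.$$

*Proof.* Choose points $y_1,\dots,y_N\in[-1,1]$, with $N\le e^{3j}$, such that every $y$ lies within $e^{-j}/2$ of one of them. Choose codewords $\gamma^1,\dots,\gamma^N\in\{\pm1\}^b$ with pairwise inner products at most $b/2$. These exist because, by Hoeffding's inequality, random codewords fail with probability at most $N^2e^{-b/8}<1$.

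Consider a decoder that reads $C_0j$ positions of $\xi$, sampled uniformly with replacement. It selects the codeword $\gamma^l$ with the most agreements, breaking ties by index, and outputs $-y_l$. Let $g(\xi)$ be its mean output. For fixed positions, the output is bounded by one and depends on at most $C_0j$ signs. Hence $\|g\|_*\le(1+2r/\lambda)^{C_0j}=e^{B_0j}$.

Given $y$, let $y_i$ be a nearest point, and draw the $\xi_k$ independently with means $\mu\gamma^i_k$. For $l\ne i$, the average $b^{-1}\sum_k\xi_k(\gamma_k^i-\gamma_k^l)$ has mean at least $\mu/2$ and summands in $[-2,2]$. By Hoeffding's inequality, all these averages are at least $\mu/4$, except with probability at most $Ne^{-b\mu^2/128}\le e^{-F}$.

For such a $\xi$, apply the same inequality to the sampled positions. The decoder errs with probability at most $Ne^{-C_0j\mu^2/128}\le e^{-3j}$. Thus $|y+g(\xi)|\le e^{-j}/2+2e^{-3j}\le e^{-j}$. ∎

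**Proof of Theorem 5.** Fix an integer $F\ge2$. Define
$$u_0=0,\qquad j_i=\max\{1,\lfloor u_i/(2B_0)\rfloor\},\qquad u_{i+1}=u_i+j_i,$$
and let $M$ be the first index with $u_M\ge F$. Since $u_1=1$ and $j_i\ge u_i/(4B_0)$, we have $M\le C_3\log F$ for a constant $C_3$. Also $j_i\le F$ for $i<M$.

Take $M$ consecutive blocks of length $C_0F$. On block $i$, let $g_i$ be the function from Lemma 6 with $j=j_i$. Put
$$f_i=1+\sum_{l<i}e^{-u_l}g_l,\qquad f=f_M .$$
Because $B_0j_i\le B_0+u_i/2$ and $u_i\ge i$,
$$\|f\|_*\le1+e^{B_0}\sum_{i\ge0}e^{-i/2}=:C_4 .$$
So $f/C_4$ is realizable, provided the blocks fit in $[K-1]$. Lemma 6 with $y=-1$ shows that each $g_i$ is positive somewhere. Hence some static regime $d$ has $f(d)\ge1$.

The mechanism is as follows. At the start of block $i$, the value $f_i$ is determined by the earlier doses. If $|f_i|\le e^{-u_i}$, the prescriber uses the product law of Lemma 6 for $y=e^{u_i}f_i$. Otherwise, and after the last block, the prescriber uses fair coins. All propensities lie in $[\varepsilon_0,1-\varepsilon_0]$.

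The bound $|f_i|\le e^{-u_i}$ holds at $i=0$. If it holds at $i$, then it holds at $i+1$ with conditional probability at least $1-e^{-F}$. For large $F$, therefore,
$$E(f/C_4)^2\le e^{-2F}+Me^{-F}\le e^{-F/2}.$$
Take $F=\lfloor c'K/\log K\rfloor$, with $c'$ small enough that $MC_0F\le K-1$. For $n\le e^{F/2}$, Lemma 5 gives an error of at least $\lambda e^{-2}/(8C_4)$, which does not depend on $K$. ∎
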